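# A sequential sampling problem that is solvable for three hypotheses and unsolvable for four

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns the sequential choice among $m$ simple hypotheses, when all likelihood ratios are powers of one number. For every $m$ the optimal stopping rule is given by a finite table, and successive approximation reaches the optimal stopping set in finitely many iterations. For $m=3$ we give a finite algorithm which computes the table. For $m\ge4$ no such algorithm exists, and the number of iterations has no computable bound. The minimax rule of a symmetric problem with thirteen hypotheses cannot be computed either.

## 1. *Introduction*

Independent trials with finitely many possible outcomes are observed, and one of $m$ simple hypotheses about their distribution has to be chosen. The price of a trial is $c$. A right choice earns $r$ and a wrong one costs $\ell$.

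For two symmetric Bernoulli hypotheses, van Hee and Hordijk [8] gave a finite algorithm for the optimal stopping time. They also explained why successive approximation does not supply one. Its stopping sets $\Gamma_n$ might never reach the optimal set $\Gamma$, and if they do, there must be a way to recognize when.

We settle both points for every $m$, in the class of lattice problems, to which their example belongs.

- *For every $m$, the set $\Gamma$ is given by a finite table, and $\Gamma_n=\Gamma$ for large $n$* (theorem 1).
- *For $m\le3$, a finite algorithm computes $\Gamma$ and the exact value* (theorem 2).
- *For $m\ge4$, no algorithm can name an optimal first action, and no computable function of the data bounds the first $n$ with $\Gamma_n=\Gamma$* (theorem 3).
- *For symmetric problems with $m=13$, no algorithm computes a minimax rule* (theorem 4).

The functional equation of the problem and the convexity of its decision regions go back to Arrow, Blackwell and Girshick [1]. For $m\ge3$, later work gives further geometric information [5], asymptotically optimal tests [9] and numerical solutions [13]. The problem of [8] was recently treated again in [14]. Undecidability is known for partially observed control problems [10], for probabilistic automata with commuting matrices [2], and for random walks in an orthant [7]. Those constructions use a choice of inputs or prescribed boundary behaviour. Here the trials are identically distributed, the only control is when to stop, and the boundary is determined by optimality.

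## 2. *Sequential decision problem*

Under $H_i$ each trial has outcome $x$ with probability $p_i(x)>0$, where $x$ ranges over a finite set. The distributions $p_1,\dots,p_m$ are distinct. After replacing $c>0$ by $c/(r+\ell)$ we may take $r=1$ and $\ell=0$.

*The problem is a lattice problem if, for some $0<\alpha<1$, every ratio $p_i(x)/p_j(x)$ is an integer power of $\alpha$. It is rational if $\alpha$, $c$ and all $p_i(x)$ are rational.*

All problems below are lattice problems, and algorithms receive rational ones. Write $\alpha^\kappa$ for the smallest likelihood ratio, and put $H=\lceil1/c\rceil$.

A sequential decision rule $\delta$ consists of a stopping time $\tau$ and a terminal choice, both possibly randomized. Its return under $H_i$ is
$$U_i(\delta)=P_i(H_i\text{ is chosen})-cE_i\tau .$$
For a vector $w\ge0$ of prior weights, not necessarily normalized, define
$$v(w)=\sup_\delta\sum_{i:\,w_i>0}w_iU_i(\delta).$$
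*A rule is optimal (Bayes) at $w$ if it attains $v(w)$. It is minimax if it maximizes $\min_iU_i(\delta)$.*

## 3. *Optimal stopping problem*

Products and quotients of vectors are taken coordinatewise. An outcome $x$ changes the weights $w$ into $p(x)w$, where $p(x)=(p_1(x),\dots,p_m(x))$. Put $|w|=\sum w_i$. The reward for stopping is $s(w)=\max w_i$, and the *advantage of continuing* is
$$\Delta(w)=-c|w|+\sum_xv(p(x)w)-s(w).\tag1$$
These functions are positively homogeneous. Normalized by $s(w)=1$, the weights form a Markov chain on the compact set
$$Z=\{w\mid s(w)=1,\ w_i\in\{1,\alpha,\alpha^2,\dots\}\cup\{0\}\text{ for all }i\}.$$
The optimal stopping set is $\Gamma=\{w\in Z\mid\Delta(w)\le0\}$.

We use the following standard facts (see [1], [3]).

A. *$v=s+\Delta^+$. It is optimal to stop as soon as $\Delta\le0$ and to choose a hypothesis of largest weight. Taking one trial and then doing so yields $s+\Delta$, the best return among rules with $\tau\ge1$.*

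B. *After any history which it reaches with positive probability, an optimal rule continues with probability one if $\Delta>0$, and stops with probability one if $\Delta<0$.*

C. *Let $v_0=s$ and $v_n=s+\Delta_n^+$, where $\Delta_n$ is (1) with $v_{n-1}$ in place of $v$. Then $s+\Delta_n$ is the best return among rules with $1\le\tau\le n$. The functions $\Delta_n$ are continuous and increase to $\Delta$.*

Put $\Gamma_n=\{w\in Z\mid\Delta_n(w)\le0\}$. Since $v(w)\le|w|$,
$$\Delta(w)\le(1-c)|w|-s(w).\tag2$$
With $F(w)=\sum_xs(p(x)w)-s(w)$ and $f(w)=F(w)-c|w|$, property A gives
$$\Delta(w)=f(w)+\sum_x\Delta(p(x)w)^+ .\tag3$$

## 4. *The algorithm for computing the optimal stopping time*

Let $m=3$. The continuation set may be infinite, because two hypotheses can stay level while the third falls arbitrarily far behind. We shall show that *a hypothesis which is far behind can only lower the advantage of continuing*. This determines the rule outside a finite set, even at states where the two leading hypotheses alone would leave us indifferent.

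Write the coordinates of $w\in Z$ in decreasing order as $1\ge w'\ge w''$. Let $w^\circ$ be $w$ with its smallest coordinate replaced by $0$. The algorithm is as follows.

1) Choose $k\ge1$ with $2\alpha^k\le c$. Stop whenever $w'\le\alpha^k$.

2) Solve the finite stopping problem on the remaining states with $w''=0$. Let $Y$ be the set of these states at which $\Delta>0$.

3) Find $n$ with $\Delta_n>0$ on $Y$. Choose a power $\varepsilon$ of $\alpha$ such that
$$\varepsilon<\alpha^{k+\kappa},\qquad\varepsilon<\alpha^{\kappa H},\qquad cn\varepsilon<\Delta_n(y)\quad(y\in Y).$$
If $w'>\alpha^k$ and $w''\le\varepsilon$, continue exactly when $w^\circ\in Y$.

4) Finitely many states are left. For each way of prescribing "stop" or "continue" at these states, compute the return exactly by lemma 2. The largest return at $w$ is $v(w)$. Stop where $v(w)=s(w)$.

For $m=2$ the first two steps suffice.

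Step 4) is possible because only one coordinate of the chain can drift away. It uses the first passage equations of quasi-birth-death processes [12] and their treatment by real algebra, as in [6].

With four hypotheses two coordinates can drift away, and they can multiply an integer by rational constants. That such multiplications simulate any computation is due to Minsky [11]; see also Conway [4]. Our proof also borrows Turakainen's device [17] of adding a signed matrix to a positive one, and the idea of using the exact return of a known rule as a threshold, as in [15]. The work lies in hiding the computation from the return until it halts.

## 5. *Appendix*

Section 5.1 describes $\Gamma$ for all $m$, and section 5.2 justifies the algorithm. Section 5.3 treats four hypotheses, and section 5.4 the minimax rule.

### 5.1. *The form of the stopping set*

**Lemma 1.** *Suppose $w_k<\alpha^{\kappa H}s(w)$, and let $\bar w$ be $w$ with $w_k$ replaced by $0$. Then $\Delta(w)\le\Delta(\bar w)-cw_k$.*

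**Proof.** Take the rule in A with return $s(w)+\Delta(w)$. During the first $H$ trials $H_k$ cannot have the largest weight, so it is chosen only if $\tau>H$. Since $\tau\ge1$,
$$U_k\le P_k(\tau>H)-c-cH\,P_k(\tau>H)\le-c.$$
The other hypotheses contribute at most $s(\bar w)+\Delta(\bar w)$, and $s(\bar w)=s(w)$. □

**Theorem 1.** *For every lattice problem there is an $\varepsilon>0$ such that membership of $\Gamma$ is unchanged when all coordinates not exceeding $\varepsilon$ are replaced by $0$. Moreover, $\Gamma_n=\Gamma$ for all large $n$.*

**Proof.** Let $w\in\Gamma$. A state sufficiently close to $w$ agrees with $w$ at the positive coordinates of $w$, and its other coordinates are below $\alpha^{\kappa H}$. By repeated use of lemma 1 it lies in $\Gamma$. Thus $\Gamma$ is open in $Z$, and $Z\setminus\Gamma$ is compact.

By C, the set $Z\setminus\Gamma$ is the increasing union of the open sets $Z\setminus\Gamma_n$. It therefore equals one of them. In particular the indicator of $\Gamma$ is continuous on $Z$. It is then uniformly continuous, which gives $\varepsilon$. □

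### 5.2. *Justification of the algorithm*

**Lemma 2.** *At each state, the return of each rule in step 4) is an algebraic number which can be computed exactly.*

**Proof.** States with $w''=0$ require only a finite linear system, so let $w''>0$. Fix $H_i$, and break ties in the terminal choice by a fixed order. Under $H_i$ each $\log(w_i/w_j)$, $j\ne i$, is a random walk with bounded steps and positive drift. Hence $E_i\tau<\infty$ by step 1).

At a continuation state, both $E_i\tau$ and $P_i(H_i\text{ is chosen})$ are expected totals of a nonnegative function $g$ over the continuation states visited. In the first case $g=1$. In the second, $g$ is the probability of stopping at the next trial and choosing $H_i$.

Let *level* $l\ge0$ consist of the continuation states with $\alpha^{\kappa(l+1)}\varepsilon<w''\le\alpha^{\kappa l}\varepsilon$. The levels are finite, and multiplication of $w''$ by $\alpha^\kappa$ identifies each with the next. From a level $l\ge1$, one trial leaves the last hypothesis in last place. It leads to stopping or to one of the levels $l-1,l,l+1$. The corresponding transition matrices $A_-,A_0,A_+$ and the vector $g$ do not depend on $l$.

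Let $T$ be the matrix of probabilities of entering the next lower level before stopping. Let $h$ be the expected total until that entry or stopping. These are the minimal nonnegative solutions of
$$T=A_-+A_0T+A_+T^2,\qquad h=g+A_0h+A_+(h+Th).$$
The equations follow by conditioning on the first trial, and minimality by truncating the number of trials.

The vectors $\xi_l$ of expected totals satisfy $\xi_l=h+T\xi_{l-1}$ for $l\ge1$. Substitute this for $\xi_1$ in the one-step equations at level $0$ and at the continuation states with $w''>\varepsilon$. The required totals form the minimal nonnegative solution of the resulting finite system.

All these numbers are thus defined by first-order formulas over the real field with rational coefficients. By Tarski's quantifier elimination [16] they are algebraic, and can be computed and compared exactly. □

**Theorem 2.** *For rational lattice problems with $m\le3$, the algorithm terminates and yields $\Gamma$. For each $w\in Z$ it yields $v(w)$ exactly, as an algebraic number.*

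**Proof.** In step 1), (2) gives $\Delta(w)\le2\alpha^k-c\le0$. A zero coordinate stays zero, so step 2) amounts to solving finitely many rational linear systems. The number $n$ in step 3) exists by C.

Let $w'>\alpha^k$ and $w''\le\varepsilon$. If $w^\circ\notin Y$, lemma 1 gives $w\in\Gamma$. If $w^\circ\in Y$, use at $w$ the rule which attains $s(w^\circ)+\Delta_n(w^\circ)$. This gives
$$\Delta(w)\ge\Delta_n(w^\circ)-cn\varepsilon>0 .$$
So the entry time of $\Gamma$ is one of the rules in step 4), and lemma 2 completes the proof. □

### 5.3. *Four hypotheses*

We construct problems in which, after the first trial, sampling continues exactly while two hypotheses share the lead. One of the other two rises and one sinks. When the rising hypothesis reaches the lead, the roles change.

The possible roles are the *edges*
$$21,\quad13,\quad32,\quad14,\quad42 .$$
On the edge $e=ab$, hypothesis $H_a$ rises, $H_b$ sinks, and the other two are the *leaders*. An edge $bb'$ is said to *follow* $ab$; note that then $b'\neq a$. Put
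$$r_{13}=9/2,\qquad r_{14}=20/3,\qquad r_{21}=r_{32}=r_{42}=5 .$$

A *program* is a finite set $Q$ of instructions $q$, each attached to an edge $e(q)$. Two instructions, $q_+$ and $q_-$, halt. Any other instruction $q$ replaces the current integer $N$ by $r_{e(q)}N$ and passes to an instruction $\operatorname{next}(q,N\bmod6)$, whose edge follows $e(q)$. Here $\operatorname{next}(q,\nu)$ is defined only if $r_{e(q)}\nu$ is an integer. The run starts with $N=36$ at a non-halting instruction $q_0$ with $e(q_0)=32$. We consider only programs whose run meets no undefined step.

**Lemma 3.** *There is no algorithm which answers $+$ or $-$ for every program, and which answers $\pm$ whenever the run reaches $q_\pm$.*

**Proof.** Write $N=2^x3^y5^z$. The residue of $N$ modulo $6$ shows whether $x=0$ and whether $y=0$. The cycle $21,13,32$ adds $(-1,2)$ to $(x,y)$; call this move I. The cycle $21,14,42$ adds $(2,-1)$; call this move II.

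Let $g\ge2h$ be positive integers. Perform the pair I, II exactly $g-2h$ times, and then I exactly $g+h$ times. This adds $(-3h,3g)$, and keeps both exponents nonnegative if initially $x\ge3h$. If $h$ divides $n$, repeating it until $x=0$ turns $(3n,0)$ into $(0,3ng/h)$. With $h=1$ the program can count the repetitions modulo a fixed prime, and so test whether that prime divides $n$. The same holds with $x$ and $y$ interchanged. Two moves I turn the initial pair $(2,2)$ into $(0,6)$, that is, $n=2$.

Now store the registers of a register machine as the exponents of distinct odd primes $\pi$ in $n$. An increment multiplies $n$ by $\pi$. A decrement multiplies it by $2^k/\pi$, with $2^k\ge2\pi$. A test multiplies it by $2$. Thus programs simulate register machines started with empty registers, and hence arbitrary computations [11]. By the usual diagonal argument, no algorithm separates the computations with output $+$ from those with output $-$. □

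*The trials.* Fix a program, and put
$$\alpha=\tfrac14,\qquad L=100(|Q|+10^5),\qquad P=6L,\qquad R_e=r_eP .$$
We write $R$ for $R_e$. It is an integer with $4P<R<7P$.

*Labels* are distinct powers of $10$. We define integer vectors in which each label is used only once:

- $\rho_*=(-1,0,0,0)$, which uses the label $1$;
- for $e=ab$, a vector $\rho_e$ with labels at $a$ and $b$ and zeros at the leaders;
- for $1\le i\le4$, a vector $\rho^i$ with a zero at $i$ and labels elsewhere.

Let $M$ be ten times the largest label, and put $\beta=\alpha^M$. A combination of labels with coefficients in $\{-2,\dots,2\}$ has absolute value less than $M/4$. It is divisible by $M$ only if all its coefficients vanish.

Write $\alpha^\rho$ for the vector $(\alpha^{\rho(i)})_i$. The initial weights are $w^*=\alpha^{\rho_*}=(4,1,1,1)$.

Given $e=ab$, let $[y,z]$ denote the vector with entry $\beta^y$ at $a$, entry $\beta^z$ at $b$, and $1$ elsewhere. For integers $D=nP+d$ with $n\ge1$ and $0\le d<P$, and for $0\le k\le n$, define
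$$w(e,D,k)=\beta^{D+k(R-P)}\,\alpha^{\rho_e}\,[D-(k+1)P,\ kR].\tag4$$
For $k<n$ the two leaders share the largest weight. We call these vectors *tied*.

There are four kinds of outcomes $x$, specified by their vectors $p(x)$.

(i) For each edge $e$, a *loop*
$$\frac{w(e,D,k+1)}{w(e,D,k)}=\beta^{R-P}[-P,R].$$

(ii) For each $e'$ following $e$, and integers $0\le d<P$, $0\le j<R$, a *junction*
$$K_{ee'}(d,j)\,\frac{w(e',nR+j,0)}{w(e,nP+d,n-1)}=K_{ee'}(d,j)\,\beta^{j-d+R-P}\alpha^{\rho_{e'}-\rho_e}[-d,\ j+R-P].$$
The right side does not depend on $n$.

(iii) For $e=32$, $36L\le D<4050L$, and for $e=42$, $36L\le D<6000L$, a *source*
$$\sigma(e,D)\,w(e,D,0)/w^* .$$
For all other pairs put $\sigma(e,D)=0$.

(iv) For each $i$, a *revealing outcome* $\mu_i\alpha^{\rho^i}$.

The masses in (ii) and (iii) will be rational, with $0<K\le2/P$ and $0<\sigma\le2$. Summing geometric series shows that (i)–(iii) have total probability less than $\beta$ under each hypothesis. We determine the $\mu_i$ from $\sum_xp(x)=(1,1,1,1)$. The matrix of this system is entrywise within $10^{-6}$ of the identity, so $\mu_i>0.99$. The probabilities are therefore positive and rational, they satisfy the lattice condition, and
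$$0.99|w|-s(w)\le F(w)\le|w|-s(w).\tag5$$

Call $w$ *clear* if $|w|\le\frac43s(w)$. A vector proportional to one whose entries are distinct powers of $\alpha$ is clear. The cost will satisfy $0.4<c<0.45$, so (2), (3) and (5) give
$$\Delta(w)<0\ \text{ if $w$ is clear},\qquad\Delta(w)>0\ \text{ if }|w|\ge2s(w).\tag6$$

**Lemma 4.** *Let $w$ be $w^*$ or a tied vector $w(e,D,k)$. Then $p(x)w$ is clear, except in the following cases:*

- *$w=w^*$ and $x$ is a source;*
- *$k<n-1$ and $x$ is the loop of $e$;*
- *$k=n-1$ and $x$ is a junction leaving $e$ with $d=D-nP$.*

**Proof.** Up to a common factor, the entries of $p(x)w$ are powers of $\alpha$. Reducing their exponents modulo $M$, we see that two entries can be equal only if they carry the same combination of labels. Each label belongs to one coordinate. Hence all entries differ as soon as three coordinates carry labels. This disposes of the revealing outcomes.

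A loop changes no labels, so at a tied vector only the leaders can remain equal. Different edges have different pairs of leaders, so any loop other than that of $e$ separates them. The loop of $e$, applied at $k=n-1$, gives $H_a$ a lead by a factor of at least $\beta^{-1/2}$. Any loop applied at $w^*$ gives its rising hypothesis such a lead too. These vectors are clear.

A junction or source carries labels $\rho_z-\rho_y$, where $y$ is its origin (an edge or $*$) and $z$ is its target. Together $\rho_y$ and $\rho_z$ occupy three coordinates. No label cancels unless $w$ carries $\rho_y$. In that case, if $y=*$, we have the first exception. If $y=e$, only the leaders of $z$ can be equal. They are equal exactly when $D-(k+1)P=d$, which is the third exception. □

Put
$$u(e,D)=\Delta(w(e,D,0)),\qquad G(e,D)=\sum_{k=0}^{n-1}f(w(e,D,k)).$$
Regard $K$ as the infinite matrix with entry $K_{ee'}(d,j)$ in row $(e,nP+d)$ and column $(e',nR_e+j)$. Let $\langle\cdot,\cdot\rangle$ denote summation of a product over all $(e,D)$. From (3), (6) and lemma 4,
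$$u=G+Ku,\qquad\Delta(w^*)=f(w^*)+\langle\sigma,u\rangle.\tag7$$
Both $u$ and $G$ are $O(\beta^D)$, so all sums below converge absolutely.

*A problem in which stopping and continuing are equally good.* Let $\sigma^0=1$ on the range in (iii). Let $K^0_{ee'}(d,j)$ be $1/(2P)$ for $e=32,42$, and $1/P$ otherwise. Put
$$N_{32}=N_{42}=36,\qquad N_{21}=180,\qquad N_{13}=N_{14}=900,$$
and let $\lambda(e,D)$ be $1$ for $D\ge LN_e$ and $0$ otherwise.

Every $N_e$ is divisible by $6$. So in $\lambda K^0$ the edge $e$ contributes the constant $PK^0_{ee'}$ on the range $D'\ge Lr_eN_e$ of each following edge $e'$. Since $900r_{13}=4050$ and $900r_{14}=6000$, we obtain
$$\lambda=\sigma^0+\lambda K^0 .\tag8$$

A *block* is a set of integers $LN+l$, $0\le l<L$.

**Lemma 5.** *For the masses $K^0,\sigma^0$ one can compute a rational $c\in(0.4,0.45)$ with*
$$f(w^*)+\langle\lambda,G\rangle=0 .\tag9$$
*For this $c$, the vectors $(G(e,LN+l))_{0\le l<L}$, over all edges $e$ and all $N\ge6$, lie in a computable subspace $W$ of $\mathbb Q^L$ of dimension at most $L-|Q|-3$.*

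**Proof.** Any two entries of a vector $p(x)$ have ratio less than $\beta^{-1000P}$. A coordinate with $w_i\le\beta^{1000P}s(w)$ can therefore be replaced by $0$ without changing $F(w)$.

Let $n\ge2000$. By (4), $F(w(e,D,k))$ is $\beta^{D+k(R-P)}$ times a number which depends

- only on $(e,k)$ if $k<1000$;
- only on $(e,d,n-1-k)$ if $n-1-k<1000$;
- only on $e$ otherwise.

Also, each coordinate of (4) is geometric in $k$. Hence both $\sum_kF(w(e,D,k))$ and $\sum_k|w(e,D,k)|$ are linear combinations of
$$\beta^{Pn},\quad\beta^{2Pn},\quad\beta^{Rn},\quad\beta^{2Rn},\tag{10}$$
with computable rational coefficients depending only on $(e,d)$.

The left side of (9) is therefore $\Phi-c\Psi$, with computable rational $\Phi$ and $\Psi$. The terms with $D\ge36L$ contribute less than $10^{-3}$ to each. By (5), $2.92<\Phi<3.01$ and $7\le\Psi<7.01$. Take $c=\Phi/\Psi$.

Finally write $N=6n+\nu$ with $0\le\nu<6$, so that $d=L\nu+l$. For each of the $30$ pairs $(e,\nu)$, the vectors with $n\ge2000$ lie in the span of the four coefficient vectors of (10). Adding the vectors with $n<2000$ gives a space $W$ of dimension at most $30\cdot2004$. □

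*Insertion of the program.* Keep this $c$. For the non-halting instructions $q$ choose nonzero, mutually orthogonal vectors $\varphi_q\in\mathbb Q^L$ which are orthogonal to $W$ and to the three vectors $(1)_l$, $(\beta^l)_l$, $(\beta^{2l})_l$. Put
$$\varphi_{q_\pm}=\pm(\beta^3,\,-\beta-\beta^2,\,1,\,0,\dots,0).$$
For every $q$, halting or not,
$$\sum_l\varphi_q(l)\beta^l=\sum_l\varphi_q(l)\beta^{2l}=0 .\tag{11}$$

For $0\le\nu<6$ with $r_e\nu$ an integer, and $0\le l,l'<L$, define
$$K^1_{ee'}(L\nu+l,\ Lr_e\nu+l')=\sum_q\frac{\varphi_q(l)\,\varphi_{q'}(l')}{\|\varphi_q\|^2}.$$
The sum is over the non-halting $q$ with $e(q)=e$ for which $q'=\operatorname{next}(q,\nu)$ is defined and $e(q')=e'$. All other entries of $K^1$ are zero.

Let $\varphi_{q,N}$ be the function equal to $\varphi_q(l)$ at $(e(q),LN+l)$ and to zero elsewhere. The final masses are
$$K=K^0+\eta K^1,\qquad\sigma=\sigma^0+\eta\,\varphi_{q_0,36},$$
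where $\eta\in(0,1)$ is rational and so small that the required bounds on the masses hold.

**Lemma 6.** *This change of masses does not alter the $\mu_i$, the number $f(w^*)$, or the function $G$.*

**Proof.** Consider the junctions with fixed $e,e',d$ and with $j$ in one block, or the sources with fixed $e$ and with $D$ in one block. Apart from their masses, the vectors $t_l$ of such a family have three entries proportional to $\beta^l$ and one proportional to $\beta^{2l}$. The change of masses in the family is a linear combination of the $\varphi_q$. By (11), the total probability of the family under each hypothesis is unchanged, and hence so are the $\mu_i$.

The exceptional entry of $t_l$ is less than a quarter of every other entry. If $w$ is tied or equals $w^*$, its second largest coordinate is at least $s(w)/4$. So the exceptional entry does not give the maximum in $t_lw$, and $s(t_lw)=\beta^ls(t_0w)$. By (11), $F(w)$ is unchanged. □

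**Lemma 7.** *For every edge $e$ and every $D=LN$ with $N\ge6$,*
$$\beta^3u(e,D)-(\beta+\beta^2)\,u(e,D+1)+u(e,D+2)>0 .$$

**Proof.** The vectors $w^l=w(e,D+l,0)$ satisfy $\beta^3w^0+w^2=(\beta+\beta^2)w^1$, and the numbers $s(w^l)=\beta^{D+l}$ satisfy the same relation. Let $\delta$ be optimal at $w^1$, and let $\Lambda(w)=\sum w_iU_i(\delta)$. Then $\Lambda$ is linear, $\Lambda\le v$, and $\Lambda(w^1)=v(w^1)$.

Consider the history consisting of $n-1$ loops of $e$ and then a junction leaving $e$ with $d=D+1-nP$. From $w^1$ it passes only through multiples of tied vectors, so $\delta$ continues throughout and also at its end. From $w^0$ it ends in a clear vector, by lemma 4. By (6) and B, the rule $\delta$ is not optimal at $w^0$. Hence
$$(\beta+\beta^2)v(w^1)=\beta^3\Lambda(w^0)+\Lambda(w^2)<\beta^3v(w^0)+v(w^2).$$
Since $u(e,D+l)=v(w^l)-s(w^l)$, the lemma follows. □

**Theorem 3.** *Fix $m\ge4$.*

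1) *No algorithm, given a rational lattice problem with $m$ hypotheses and a state, always names an optimal action, "stop" or "continue". For $m=4$ this holds with the prior distribution fixed at $(\frac47,\frac17,\frac17,\frac17)$.*

2) *Membership of $\Gamma$ is undecidable, and no computable function of the data bounds the least $n$ with $\Gamma_n=\Gamma$.*

**Proof of 1).** The problem above is computable from the program. The function $\lambda$ is constant on blocks, and $\sum_l\varphi_q(l)=0$ for non-halting $q$. So $\lambda K^1=0$, and (8) gives $\sigma^0=\lambda-\lambda K$. By (7), (9) and lemma 6,
$$\langle\sigma^0,u\rangle=\langle\lambda,u-Ku\rangle=\langle\lambda,G\rangle=-f(w^*).$$
Consequently
$$\Delta(w^*)=\eta\,\langle\varphi_{q_0,36},u\rangle .\tag{12}$$

Suppose the run passes from $(q,N)$ to $(q',N')$. Then

- $\langle\varphi_{q,N},G\rangle=0$, because $\varphi_q$ is orthogonal to $W$;
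- $\varphi_{q,N}K^0=0$, because the rows of $K^0$ within a block are equal;
- $\varphi_{q,N}K^1=\varphi_{q',N'}$, by the mutual orthogonality of the non-halting $\varphi_q$.

Thus (7) gives
$$\langle\varphi_{q,N},u\rangle=\eta\,\langle\varphi_{q',N'},u\rangle .$$
If the run reaches $(q_\pm,N)$ after $t$ steps, (12) becomes
$$\Delta(w^*)=\eta^{t+1}\langle\varphi_{q_\pm,N},u\rangle .$$
By lemma 7 this is positive for $q_+$ and negative for $q_-$. So the only optimal action at $w^*$ is to continue in the first case and to stop in the second. An algorithm naming an optimal action would contradict lemma 3.

For $m>4$, let $H_5,\dots,H_m$ agree with $H_1$ on these trials, and add to each trial an independent throw of a die with faces $1,5,\dots,m$. One face is four times as likely as each of the others: face $1$ under $H_1,\dots,H_4$, and face $i$ under $H_i$ for $i\ge5$. The hypotheses are then distinct, and the advantage at $(4,1,1,1,0,\dots,0)$ is the former $\Delta(w^*)$.

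**Proof of 2).** Deciding membership of $\Gamma$ names an optimal action. A computable bound on $n$ would decide membership, since $\Delta_n(w)$ is a computable rational number. □

**Remark.** If the run is infinite, the same computation gives $\Delta(w^*)=0$. The theorem concerns exact optimality: successive approximation still gives rules within any prescribed distance of the optimum. The number of outcomes grows with the program.

### 5.4. *The minimax decision rule*

Call a problem *symmetric* if a group acts on the outcomes, and transitively on the hypotheses, in such a way that $p_{\gamma i}(\gamma x)=p_i(x)$. The problem of [8] is of this kind.

**Theorem 4.** 1) *In a symmetric lattice problem the following rule is minimax: start with equal weights, stop on entering $\Gamma$, and choose uniformly among the hypotheses of largest weight. It is given by a finite table, which can be computed for rational problems with $m\le3$.*

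2) *For rational lattice problems with $m=13$ and cyclic symmetry, no algorithm computes the stopping probabilities of a minimax rule from the problem and the observed outcomes, even to within $\frac13$.*

**Proof of 1).** Let $\pi$ be the uniform prior. The rule is optimal at $\pi$, and by symmetry all its returns $U_i$ equal $v(\pi)$. For any rule, $\min_iU_i\le\sum\pi_iU_i\le v(\pi)$. So the rule is minimax, and *every minimax rule is optimal at $\pi$*. Now apply theorems 1 and 2.

**Proof of 2).** We make the construction of section 5.3 symmetric. Place its four hypotheses at the positions $0,1,4,6$ of $\mathbb Z/13$, and call these positions *active*. Their twelve differences are distinct, so a nonzero shift takes at most one active position to an active position. Call the other positions *passive*, and number them $\iota=1,\dots,9$. We make four changes.

- Give $\rho_*$ and each $\rho_e$ new labels at all passive positions. In (4), multiply the passive coordinate $\iota$ by the further factor $\beta^{\iota(L\lfloor D/L\rfloor+k(R-P))/100}$. Define $w^*=\alpha^{\rho_*}$, and define loops, junctions and sources by the same quotients as before.
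- Use one revealing vector $\mu\alpha^\rho$, where $\rho$ has one zero and twelve new labels.
- Let $w^\dagger=\alpha^{\rho_\dagger}$, where $\rho_\dagger$ is zero at $H_1,H_2$ and has new labels elsewhere. Add two *opening* outcomes, $\beta w^\dagger$ and $\beta w^*/w^\dagger$.
- Include all thirteen shifts of every outcome.

As before, $M$ is ten times the largest label. Normalization gives $\mu>0.99$, so (5) and (6) hold.

Apart from the common factor, the exponent of $\beta$ at the passive coordinate $\iota$ is $\iota/100$ times
$$R-P,\qquad L\lfloor j/L\rfloor-L\lfloor d/L\rfloor+R-P,\qquad L\lfloor D/L\rfloor$$
for a loop, a junction and a source respectively. These exponents are positive integers. For a loop they differ from each other and from $0,-P,R$. For a junction or source they are constant on blocks and less than half the exponent of the exceptional entry in lemma 6.

We check lemma 4. For unshifted loops, junctions and sources, each passive coordinate of $p(x)w$ carries a label of its own, so the earlier proof applies. In the remaining cases all entries of $p(x)w$ differ, for the following reasons.

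- A revealing outcome has twelve labels which do not occur in $w$.
- After a shifted loop, the labels allow equality only between active coordinates which are already equal in $w$. The loop has just one pair of equal entries, and after a nonzero shift this is not a pair of active positions.
- For a shifted junction or source, compare two positions. If one is the shift of a passive position, the outcome has there a label of its origin and a label of its target, and $w$ contains at most one of these. Otherwise both are shifts of active positions. Then one of them is passive, and the label of $w$ there is unmatched.
- For an opening outcome, the labels of $\rho_\dagger$ separate all but one pair of positions. For a nonzero shift this pair contains a passive position, where the label of $w$ is unmatched. For the zero shift the pair is $H_1,H_2$, and $w$ carries on it a label which is not cancelled.

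In lemma 5 the passive coordinates do not affect $F$ once $n\ge10^5$, and they add eighteen geometric sequences to (10). The bounds on $\Phi$ and $\Psi$ remain valid, and
$$\dim W\le30(10^5+22)\le L-|Q|-3 .$$
Within a block the passive coordinates are proportional to $\beta^l$. The proofs of lemmas 6 and 7 therefore apply as before, that of lemma 6 to each shifted family separately. So again $\Delta(w^*)>0$ if the run reaches $q_+$, and $\Delta(w^*)<0$ if it reaches $q_-$.

By (6), the advantage is positive at equal weights and at $w^\dagger$. Every minimax rule thus observes the two opening outcomes, in order, with positive probability. The weights are then proportional to $w^*$. By B, the rule now stops with probability $0$ in the case $q_+$ and with probability $1$ in the case $q_-$. An approximation to within $\frac13$ would contradict lemma 3. □

## References

[1] Arrow, K.J., D. Blackwell & M.A. Girshick, *Bayes and minimax solutions of sequential decision problems*, Econometrica 17 (1949), 213–244.

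[2] Bell, P.C., *Polynomially ambiguous probabilistic automata on restricted languages*, arXiv:1902.09407.

[3] Chow, Y.S., H. Robbins & D. Siegmund, *Great expectations: the theory of optimal stopping*, Houghton Mifflin, Boston, 1971.

[4] Conway, J.H., *Unpredictable iterations*, Proc. Number Theory Conference, Boulder, 1972, 49–52.

[5] Dayanik, S., C. Goulding & H.V. Poor, *Bayesian sequential change diagnosis*, Math. Oper. Res. 33 (2008), 475–496.

[6] Esparza, J., A. Kučera & R. Mayr, *Quantitative analysis of probabilistic pushdown automata: expectations and variances*, Proc. LICS 2005, 117–126.

[7] Gamarnik, D., *Computing stationary probability distributions and large deviation rates for constrained random walks. The undecidability results*, arXiv:math/0204268.

[8] Hee, K.M. van & A. Hordijk, *A sequential sampling problem solved by optimal stopping*, Mathematical Centre Report SW 25/73, Amsterdam, 1973.

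[9] Lorden, G., *Nearly-optimal sequential tests for finitely many parameter values*, Ann. Statist. 5 (1977), 1–21.

[10] Madani, O., S. Hanks & A. Condon, *On the undecidability of probabilistic planning and related stochastic optimization problems*, Artificial Intelligence 147 (2003), 5–34.

[11] Minsky, M.L., *Computation: finite and infinite machines*, Prentice-Hall, Englewood Cliffs, 1967.

[12] Neuts, M.F., *Matrix-geometric solutions in stochastic models*, Johns Hopkins University Press, Baltimore, 1981.

[13] Novikov, A., *A numerical approach to sequential multi-hypothesis testing for Bernoulli model*, arXiv:2212.05151.

[14] Pabbaraju, C., G. Valiant & R. Verma, *A simple geometric proof of the optimality of the sequential probability ratio test for symmetric Bernoulli hypotheses*, arXiv:2510.15790.

[15] Piribauer, J. & C. Baier, *Positivity-hardness results on Markov decision processes*, arXiv:2302.13675.

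[16] Tarski, A., *A decision method for elementary algebra and geometry*, University of California Press, Berkeley, 1951.

[17] Turakainen, P., *Generalized automata and stochastic languages*, Proc. Amer. Math. Soc. 21 (1969), 303–309.
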